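\documentclass{article}
\usepackage{a4wide,amsfonts,amssymb,amsmath,times,amsthm}

\newtheorem{coroll}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\false}{\textsc{False}}
\newcommand{\proba}{\mathrm{Pr}_{[m,n]}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btau}{\bar\tau}

\title{Uniform asymptotics for the probabilities of all satisfiable 2-Xor functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random 2-Xor expression is a conjunction of $m$ independent uniform clauses $l\oplus l'$ on $n$ variables. De Panafieu, Gardy, Gittenberger and Kuba wrote the probability that it computes a given function as a coefficient of a generating function. They found the asymptotics for a few regular families of functions and left the general case open. We solve this problem for every 2-Xor function other than $\false$ and every number of clauses. If $m$ exceeds by $k\ge1$ the least number of clauses needed to compute the function, a saddle point formula holds with relative error $O(1/k)$, with an absolute constant, and it extends to a complete uniform expansion. For fixed $k$ and $n\to\infty$ we give a uniform equivalent in terms of Wright's constants.

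\bigskip
{\bf Keywords: 2-Xor expressions, probability of Boolean functions, connected multigraphs, uniform asymptotics, saddle point method.}
\end{abstract}

\section{Introduction}

A random instance of a Boolean constraint satisfaction problem defines a random Boolean function. The satisfiability problem concerns one value of the resulting distribution, the probability of $\false$. Quantitative logic also asks for all the other values.

For conjunctions of $m$ random 2-Xor clauses on $n$ variables, the first question has been much studied. Creignou and Daud\'e~\cite{CD} located the transition at $m/n=1/2$, and the critical window was described by Daud\'e and Ravelomanana~\cite{DR} and by Pittel and Yeum~\cite{PY}.

The second question was raised by de Panafieu, Gardy, Gittenberger and Kuba~\cite{PGGK}. A satisfiable 2-Xor function $f$ splits the variables into blocks, of sizes $b_1,\dots,b_q$. Their Theorem~6 expresses the probability of $f$ through the generating functions $G_b$ of connected multigraphs on $b$ vertices. They derived asymptotics for a fixed function, for one block, for several two-block cases, and for $n/2$ blocks of size two when $m-n/2=O(n^{2/3})$. They left open two large blocks of different orders with large excess, irregular block structures, and the whole range between few large blocks and many small ones.

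We treat all satisfiable functions at once. Let $k=m-n+q$. We prove that, for every $f\ne\false$ and every $k\ge1$,
\begin{equation}\label{eq:intro}
\proba(f)=\frac{m!}{n^{2m}}\;\frac{\prod_{j}G_{b_j}(\rho)}{\rho^{m}\,\sigma\sqrt{2\pi}}\;\Bigl(1+O\Bigl(\frac1k\Bigr)\Bigr),
\end{equation}
where $\rho$ is the saddle point, $\sigma^2$ is the associated variance, and the implied constant is absolute. Theorem~\ref{th:main} also gives all further terms of the expansion. It includes a variant whose error tends to zero uniformly in $k\ge1$ as soon as the largest block has size $o(n^{2/3})$. Theorem~\ref{th:fixed} covers fixed $k$, with no condition on the blocks. The $G_b$ are explicit finite sums of exponentials. Under further conditions, we replace them and the saddle point equation by elementary expressions.

The case of one block is the enumeration of connected graphs or multigraphs. It was solved by Wright~\cite{Wr} for fixed excess and by Bender, Canfield and McKay~\cite{BCM} in general, with other proofs by Pittel and Wormald~\cite{PW} and by van der Hofstad and Spencer~\cite{HS}. De Panafieu~\cite{dP} obtained a complete expansion when the excess is proportional to $n$. For arbitrary component sizes, Andreis, K\"onig and Patterson~\cite{AKP} proved a large deviation principle in the sparse binomial random graph, which describes probabilities on the exponential scale.

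The one-block estimates cannot simply be multiplied, because their errors accumulate when $q$ grows. Our main tool is instead an estimate of $G_b(z)$ that is uniform in $b$ and in a whole \emph{complex} sector (Theorem~\ref{th:block}). For real $z$, its main term is Stepanov's formula~\cite{St}, proved there for $b\to\infty$ with $bz$ bounded below; see~\cite{HS,CS} for other real ranges. Our proof starts from a continuous form of the exploration process of~\cite{HS}, and borrows from that paper the idea of separating the two ends of the walk.

The plan is as follows. Section~\ref{sec:model} recalls the model and encodes blocks by paths. Section~\ref{sec:probas} contains the general theorems, and Section~\ref{sec:explicit} turns them into explicit formulas for several classes of functions. Section~\ref{sec:discussion} lists some remaining questions.

\section{Boolean Functions and their Relations to Multigraphs and Paths}\label{sec:model}

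Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O$ and $\asymp$ are absolute unless stated otherwise.

\subsection{2-Xor Expressions and their Blocks}

A clause is an ordered pair of literals, written $l\oplus l'$. We draw $m$ clauses independently and uniformly among the $4n^2$ possible ones, and write $\proba(f)$ for the probability that their conjunction computes $f$. A \emph{2-Xor function} is a function computed by some such conjunction. If it is not $\false$, it is given by a partition of the $n$ variables into \emph{blocks}, together with prescribed relative values of the variables within each block \cite[Proposition~1]{PGGK}. Inessential variables are blocks of size one.

\begin{definition}
If $f$ has blocks of sizes $b_1,\dots,b_q$, its \emph{surplus} for $m$ clauses is $k=m-n+q$.
\end{definition}

We count multigraphs as in~\cite{JKLP}: a multigraph with $m$ edges has as weight the number of sequences of $m$ ordered pairs of vertices that produce it, divided by $2^mm!$. Let $C_{m,b}$ be the total weight of the connected multigraphs with $m$ edges on $b$ labelled vertices, and set
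\[
G_b(z)=\sum_m C_{m,b}z^m=b^{b-2}z^{b-1}\phi_b(z).
\]
By Cayley's formula, $\phi_b(0)=1$. Removing the component of the first vertex gives
\begin{equation}\label{eq:rec}
G_b(z)=e^{b^2z/2}-\sum_{j=1}^{b-1}\binom{b-1}{j-1}G_j(z)\,e^{(b-j)^2z/2}.
\end{equation}

\begin{proposition}[{\cite[Theorem~6]{PGGK}}]\label{prop:exact}
For every 2-Xor function $f\neq\false$,
\[
\proba(f)=\frac{m!}{n^{2m}}[z^m]\prod_{j=1}^qG_{b_j}(z)
=\frac{m!}{n^{2m}}\prod_{j=1}^q b_j^{b_j-2}\;[z^k]\Phi(z),
\qquad \Phi=\prod_{j=1}^q\phi_{b_j}.
\]
\end{proposition}

\begin{proof}
An expression computes $f$ if and only if the components of its multigraph are the blocks of $f$ and the signs in each clause agree with $f$. There are $2^mm![z^m]\prod_jG_{b_j}(z)$ choices for the variables, and then two choices of signs for each clause.
\end{proof}

In particular $\proba(f)=0$ when $k<0$.

\subsection{Connected Multigraphs as Weighted Paths}

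We shall use the functions
\[
\ell(\lambda)=\log\frac{\sinh(\lambda/2)}{\lambda/2},\qquad
u(\lambda)=\lambda\ell(\lambda),\qquad
\tau(\lambda)=\frac{\lambda}{e^\lambda-1},\qquad
\btau(\lambda)=\lambda+\tau(\lambda).
\]
On $[0,\infty)$, both $\ell$ and $u$ are convex and increasing. The product formula for $\sinh$ gives $L^2/24-L^4/2880\le\ell(L)\le L^2/24$ for $L\ge0$. For $|\arg\lambda|\le\pi/4$ and $L=|\lambda|$, we have
\begin{equation}\label{eq:elem}
\begin{gathered}
\ell(L)\asymp\min(L^2,L),\qquad \ell(\lambda)=O(\ell(L)),\qquad
\ell''(\lambda)=O(\min(1,L^{-2})),\\
|u''(\lambda)|+|1-\tau(\lambda)|+|\lambda\tau'(\lambda)|=O(\min(1,L)),\qquad
1-\tau(L)\asymp\min(1,L).
\end{gathered}
\end{equation}
These bounds follow from the Taylor expansions at $0$ and, for large $L$, from $\ell(\lambda)=\lambda/2-\log\lambda+\log(1-e^{-\lambda})$.

\begin{definition}
A \emph{path} of integer length $s$ with jump times $0<x_1<x_2<\dots<s$ is a function $W(t)=W(0)+\#\{i:x_i\le t\}-t$ on $[0,s]$. It is a \emph{bridge} if it goes from $0$ to $0$, and a \emph{descent} if it goes from $1$ to $0$. A bridge of positive length with no zero in $(0,s)$ is \emph{primitive}. A descent with no zero in $(0,s)$ is an \emph{excursion}.
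\end{definition}

We put Lebesgue measure on the jump times and ignore null sets. The \emph{weight} of a set of paths is the integral over that set of $\exp(z\int_0^sW)$. Let $B_s,D_s,P_s,E_s$ be the weights of the bridges, descents, primitive bridges and excursions of length $s$, with $B_0=1$. Zeros occur only at integer times, and weights multiply when paths are concatenated at a zero.

A bridge has $s$ jumps and a descent has $s-1$. In both cases the area $\int W$ equals $s^2/2-\sum x_i$. Integrating, we get
\begin{equation}\label{eq:BD}
B_s=\frac{s^s}{s!}\,e^{s\ell(sz)},\qquad D_s=\btau(sz)B_s .
\end{equation}

Let $A_b$ be the area of a uniform excursion of length $b$, so that $0\le A_b\le b^2/2$. Put $a_b=\E A_b$ and $t_b=b^{b-1}/b!$. The link between areas and surplus edges in the next lemma is classical; see \cite{Kr,Sp,Al,HS}, and~\cite{CL} for multigraphs. The rotation argument is the usual cycle lemma.

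\begin{lemma}\label{lem:area}
We have $\phi_b(z)=\E e^{zA_b}$, $E_b=t_b\phi_b(z)$ and
\[
a_b=\frac b2\sum_{i=1}^b\frac{b!}{(b-i)!\,b^i}\asymp b^{3/2}.
\]
Moreover, for $x\ge0$,
\begin{align}
e^{a_bx}&\le\phi_b(x)\le e^{a_bx+b^3x^2/8},\label{eq:hoeff}\\
e^{b\ell(bx)}&\le\phi_b(x)\le b(1+bx)\,e^{b\ell(bx)}.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
A descent is an excursion if and only if $x_i<i$ for all $i$. Take independent uniform points $y_1,\dots,y_b$ on a circle of length $b$. Set $X(t)=\sum_i(b/2-d(t,y_i))$, where $d(t,y)\in[0,b)$ is the clockwise distance from $t$ to $y$. The maximum of $X$ is attained at one of the $y_i$, which is almost surely unique.

Let $x_1<\dots<x_{b-1}$ be the distances from $y_1$ to the other points. Then $X(y_1)=b^2/2-\sum x_i$, and the value of $X$ at the $i$-th point after $y_1$ is $X(y_1)+b(x_i-i)$. So the maximum is at $y_1$ exactly when the $x_i$ define an excursion. By symmetry, the index of the maximizing point is uniform and independent of the maximum. Hence excursions form a fraction $1/b$ of the descents, they have total measure $t_b$, and $A_b$ is distributed as $\max X$.

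For $z>0$, the number $e^{-b^2z/2}G_b(z)$ is the probability that a random multigraph on $b$ vertices is connected, when the edge multiplicities are independent Poisson variables of mean $z$ (or $z/2$ for loops). Explore it from vertex $1$, processing one discovered vertex at each step. At each step, every undiscovered vertex is found with probability $1-e^{-z}$. We may therefore give the other $b-1$ vertices independent exponential clocks of rate $z$, and discover a vertex at step $i$ if its clock lies in $(i-1,i]$. The multigraph is connected if and only if the ordered clocks satisfy $x_i\le i$ for all $i$. Thus $G_b(z)=(b-1)!\,z^{b-1}E_b$, which proves the first two identities for $z>0$, and by analyticity for all $z$.

It follows that $a_b=C_{b,b}/b^{b-2}$, and the formula for $a_b$ is the standard count of unicyclic multigraphs~\cite{JKLP}.

The lower bound in \eqref{eq:hoeff} is Jensen's inequality. For the upper bound we use the bounded differences inequality~\cite{McD}: if a function $Z$ of $b$ independent variables changes by at most $d$ when one variable is changed, then $\E e^{x(Z-\E Z)}\le e^{bd^2x^2/8}$. It applies to $Z=\max X$ with $d=b$. Finally, \eqref{eq:crude} follows from $\max X\ge X(0)$ and from $E_b\le D_b$ at $z=x$.
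\end{proof}

Primitive bridges can be compared with excursions by cutting and reversing, as is customary in fluctuation theory.

\begin{lemma}\label{lem:primitive}
We have $P_l=t_l\,\E e^{zA'_l}$, for a random variable $A'_l$ that can be coupled with $A_l$ so that $|A'_l|\le A_l$.
\end{lemma}

\begin{proof}
A primitive bridge $W$ is negative at first and positive at the end, and it can only decrease continuously. So it changes sign exactly once, by a jump from $-y$ to $1-y$ with $0<y<1$. If this is jump number $i+1$, it occurs at time $x_{i+1}=i+y$. Up to the values at jump times, define
\[
\widetilde W(t)=\begin{cases}
y+W(x_{i+1}+t)&\text{if } 0\le t\le l-x_{i+1},\\
-W(l-t)&\text{if } l-x_{i+1}<t\le l.
\end{cases}
\]
Then $\widetilde W$ is an excursion, and it first reaches the level $y$ at time $l-x_{i+1}$. Conversely, an excursion and a level $y\in(0,1)$ determine $W$, by cutting at that time. For fixed $i$, the bijection $W\mapsto(\widetilde W,y)$ reads
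\[
(x_1,\dots,x_l)\mapsto(x_{i+2}-x_{i+1},\dots,x_l-x_{i+1},\;l-x_i,\dots,l-x_1;\;x_{i+1}-i).
\]
This map has determinant $\pm1$, so it preserves measure. Finally $\int|W|\le\int\widetilde W$.
\end{proof}

\section{Probabilities of Boolean Functions}\label{sec:probas}

\subsection{Asymptotics for Connected Multigraphs}

\begin{theorem}\label{th:block}
There is an absolute constant $\delta_0>0$ such that, uniformly for $b\ge1$ and $z\neq0$ with $|\arg z|\le\delta_0$,
\[
\phi_b(z)=e^{b\ell(\lambda)}\Bigl(b\lambda\bigl(1-\tau(\lambda)\bigr)+O(1)\Bigr),\qquad\lambda=bz .
\]
\end{theorem}

\begin{proof}
Write $\rho=|z|$, $L=b\rho$, $h=\ell(L)$, $\tau=\tau(\lambda)$ and $\btau=\btau(\lambda)$. The constants below do not depend on $\delta_0\le\pi/4$.

If $bh\le1$, then $b^3\rho^2=bL^2=O(1)$. By \eqref{eq:elem} and \eqref{eq:hoeff}, the quantities $\phi_b(z)$, $b\ell(\lambda)$ and $b\lambda(1-\tau)$ are then all bounded, and the claim holds. So assume $bh\ge1$. By \eqref{eq:BD} and Lemma~\ref{lem:area}, we must show that
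\begin{equation}\label{eq:goal}
E_b/B_b=\lambda(1-\tau)+O(1/b).
\end{equation}

\paragraph{An exact decomposition.}
A descent of length $b$ that is not an excursion has a first zero $j$ and a last zero $b-l$ in $(0,b)$. For given $j$ and $l$, these descents have weight $E_jB_{b-j-l}P_l$. Let $J=\lfloor2b/5\rfloor$. Inclusion--exclusion on the conditions $j\le J$ and $l\le J$ gives
\begin{equation}\label{eq:decomp}
E_b=D_b-\sum_{j\le J}E_jB_{b-j}-\sum_{l\le J}D_{b-l}P_l
+\sum_{j,l\le J}E_jB_{b-j-l}P_l
-\sum_{\substack{j,l>J\\ j+l\le b}}E_jB_{b-j-l}P_l ,
\end{equation}
where all indices are at least $1$.

\paragraph{The middle part of the path.}
Let $v=\tau e^{-\tau}=\exp(-1-u'(\lambda))$. By \eqref{eq:elem},
\begin{equation}\label{eq:rotate}
u'(x\lambda)=u'(xL)+O(\delta_0h)\qquad(0\le x\le1).
\end{equation}
Convexity of $\ell$ gives $u'(L)\ge2h$, so $|ev|\le e^{-h}$ when $\delta_0$ is small. The tree function identity
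\begin{equation}\label{eq:tree}
\sum_{j\ge1}t_jv^j=\tau
\end{equation}
holds for $\lambda>0$, because then $0<\tau<1$. It extends to the sector by analyticity.

Extend $B_s$ to real $s>0$ with the Gamma function, and put $g(s)=v^{-s}B_{b-s}/B_b$ for $0\le s\le4b/5$. With $\varpi(s)=s\log s-s-\log\Gamma(s+1)$, this means
\[
\log g(s)=\varpi(b-s)-\varpi(b)+\int_0^s\bigl(u'(\lambda)-u'(\lambda-tz)\bigr)\,dt .
\]
For $s\ge1/5$ we have $\varpi'(s)=O(1/s)$ and $\varpi''(s)=O(1/s^2)$. Also $zu''(\lambda-tz)=O(h/b)$, and $1/b\le h$. Therefore $g(0)=1$ and
\begin{equation}\label{eq:gder}
|g'(s)|\le \frac Cb(1+sh)\,|g(s)|,\qquad |g''(s)|\le \frac{Ch}b(1+sh)^2\,|g(s)| .
\end{equation}

By \eqref{eq:rotate}, replacing $z$ by $\rho$ in the integral changes it by $O(\delta_0sh)$, and the integrand then becomes nonnegative. Convexity of $\ell$ gives $(b-s)\ell((b-s)\rho)\le bh(1-s/b)^2$. Hence, with
\[
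N(s)=\exp\Bigl(bh\bigl((1-s/b)^2-1\bigr)+C\delta_0sh\Bigr),
\]
we have
\begin{equation}\label{eq:gbound}
|ev|^s\max_{0\le t\le s}|g(t)|\le CN(s)\qquad(0\le s\le 4b/5).
\end{equation}
In the same way, Stirling's formula gives, for all integers $0\le s\le b$,
\begin{equation}\label{eq:Bbound}
|B_{b-s}/B_b|\le Ce^{-s}\Bigl(\frac b{1+b-s}\Bigr)^{1/2}N(s).
\end{equation}

\paragraph{The two ends of the path.}
Set $\psi_0=1$ and $\psi_j=\E[(1+j^{-3/2}A_j)e^{\rho A_j}]$. Lemmas~\ref{lem:area} and~\ref{lem:primitive} give
\begin{equation}\label{eq:ends}
|E_j|,\,|P_j|\le t_j\psi_j,\qquad |E_j-t_j|,\,|P_j-t_j|\le t_j\,\rho j^{3/2}\psi_j,
\end{equation}
and $t_j\le e^jj^{-3/2}$. We claim that
\begin{equation}\label{eq:key}
\psi_j\psi_l\,N(j+l)\le Ce^{-(j+l)h/20}
\end{equation}
whenever $0\le j,l\le J$, and whenever $j,l>J$ and $j+l\le b$. Let $x=j/b$ and $y=l/b$. We first bound $\psi_j$ for $j\ge1$.
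\begin{itemize}
\item If $L\le1$, let $t=\rho j^{3/2}$, so that $t^2=bL^2x^3$. By \eqref{eq:hoeff},
\[
\psi_j\le\phi_j(\rho+j^{-3/2})\le e^{C(1+t)+(1+t)^2/8}\le Ce^{0.13\,t^2}\le Ce^{3.2\,bhx^3}.
\]
The last step uses $h\ge\frac{119}{120}\cdot\frac{L^2}{24}$.
\item If $L\ge1$, then $h\ge cL\ge c$. By $A_j\le j^2/2$ and \eqref{eq:crude},
\[
\psi_j\le2j^{3/2}(1+L)e^{bhx^2}\le C(jh)^{3/2}e^{bhx^2}\le Ce^{bh(x^2+x/10)}.
\]
\end{itemize}
In both cases $\psi_j\le Ce^{bh\theta(x)}$, where $\theta$ is convex, $\theta(x)\le0.52\,x$ on $[0,\frac25]$, and $\theta(\frac25)+\theta(\frac35)\le0.9$. Now consider
\[
\theta(x)+\theta(y)+(1-x-y)^2-1 .
\]
On the square $[0,\frac25]^2$ this is at most $-0.48(x+y)$. On the triangle with vertices $(\frac25,\frac25)$, $(\frac25,\frac35)$, $(\frac35,\frac25)$ it is convex, and at most $-0.1$ at the vertices. So it is at most $-(x+y)/10$ on both sets. This proves \eqref{eq:key} once $\delta_0$ is small enough.

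\paragraph{Summation.}
By \eqref{eq:Bbound}--\eqref{eq:key}, the last sum in \eqref{eq:decomp}, divided by $B_b$, has modulus at most
\[
Cb^{-3}\sum_{j+l\le b}\Bigl(\frac b{1+b-j-l}\Bigr)^{1/2}=O(1/b).
\]
Put $e_j=E_jv^j$, $p_l=P_lv^l$, $\alpha=\sum_{j\le J}e_j$ and $\beta=\sum_{l\le J}p_l$. With all indices running from $1$ to $J$, the other terms of \eqref{eq:decomp}, divided by $B_b$, add up to
\begin{align}
&\btau-\sum_je_jg(j)-\sum_lp_l\,\btau(\lambda-lz)g(l)+\sum_{j,l}e_jp_l\,g(j+l)\notag\\
&\quad=(\btau-\alpha)(1-\beta)-(1-\beta)\sum_je_j\bigl(g(j)-1\bigr)-(\btau-\alpha)\sum_lp_l\bigl(g(l)-1\bigr)\label{eq:five}\\
&\qquad+\sum_lp_l\bigl(\btau-\btau(\lambda-lz)\bigr)g(l)
+\sum_{j,l}e_jp_l\bigl(g(j+l)-g(j)-g(l)+1\bigr).\notag
\end{align}
Let $S=\sum_{j\ge1}j^{-1/2}e^{-jh/40}$. Then $S=O(h^{-1/2})$, and $S=O(e^{-h/40})$ for $h\ge1$. Since $L=O(\sqrt h+h)$, we get
\[
LS=O(1),\qquad hS^2=O(1).
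\]
In the following bounds, powers of $1+jh$ are absorbed by passing from $e^{-jh/20}$ to $e^{-jh/40}$.

From \eqref{eq:tree}, \eqref{eq:gbound}, \eqref{eq:ends} and \eqref{eq:key} we obtain
\[
|\alpha-\tau|+|\beta-\tau|\le \frac{CL}b\sum_{j\ge1}e^{-jh/20}+2\sum_{j>2b/5}j^{-3/2}e^{-jh}=O(S/b),
\]
where we used $L\sqrt j=O(1+jh)$. Now $\btau-\tau=\lambda$ and $1-\tau=O(L)$. Also $S/b=O(L)$, because $LS=O(1)$ and $bL^2\ge24bh\ge24$. So $\btau-\alpha$ and $1-\beta$ are both $O(L)$, and
\[
(\btau-\alpha)(1-\beta)=\lambda(1-\tau)+O(LS/b)=\lambda(1-\tau)+O(1/b).
\]

It remains to bound the other four terms of \eqref{eq:five}, using \eqref{eq:gder}, \eqref{eq:gbound}, \eqref{eq:ends} and \eqref{eq:key}.
\begin{itemize}
\item The sums $\sum e_j(g(j)-1)$ and $\sum p_l(g(l)-1)$ have modulus at most
\[
C\sum_jj^{-3/2}\,\frac{j(1+jh)}b\,e^{-jh/20}=O(S/b).
\]
So the second and third terms are $O(LS/b)$.
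\item Since $\btau'$ is bounded in the sector, $\btau-\btau(\lambda-lz)=O(lL/b)$. So the fourth term is $O(LS/b)$.
\item We have $|g(j+l)-g(j)-g(l)+1|\le jl\max_{t\le j+l}|g''(t)|$. So the fifth term is $O(hS^2/b)$.
\end{itemize}
All four terms are $O(1/b)$, which proves \eqref{eq:goal}.
\end{proof}

The next lemma turns Theorem~\ref{th:block} into bounds that can be added over any number of blocks.

\begin{lemma}\label{lem:disc}
There is an absolute constant $\delta\in(0,1)$ such that, for all $b\ge1$ and $x>0$, the function $\Lambda_b=\log\phi_b$ is analytic on the disc $|z-x|\le\delta x$ and satisfies there
\[
x^2|\Lambda_b''(z)|\le C\min(b^3x^2,b).
\]
Moreover $(x\frac d{dx})^p\bigl(\Lambda_b(x)-b\ell(bx)\bigr)=O_p(1)$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Let $M$ be a large constant, and suppose first that $b\ell(bx)\ge M$. By Theorem~\ref{th:block} and \eqref{eq:elem}, for small $\delta$ and $|z-x|\le2\delta x$,
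\[
\frac{\phi_b(z)e^{-b\ell(bz)}}{b^2x(1-\tau(bx))}=1+O(\delta+1/M).
\]
For suitable $M$ and all small $\delta$, the logarithm of this ratio is analytic and bounded. Cauchy's estimates give the last assertion, and also $x^2\Lambda_b''(z)=b^3x^2\ell''(bz)+O(1)$ on the smaller disc. The bound on $\Lambda_b''$ follows from \eqref{eq:elem} and $b^3x^2\ge24M$.

Suppose now that $b\ell(bx)\le M$, so that $b^3x^2=O(1)$. By \eqref{eq:hoeff}, $\phi_b$ is bounded on $|z|\le2x+b^{-3/2}$. Hence $\phi_b'=O(b^{3/2})$ and $\phi_b''=O(b^3)$ on $|z|\le2x$. If $\delta$ is small, then $|\phi_b(z)-\phi_b(x)|\le1/2$ for $|z-x|\le\delta x$, while $\phi_b(x)\ge1$. So on this disc $\Lambda_b$ is analytic, $\Lambda_b''=O(b^3)$, and both $\Lambda_b(z)$ and $b\ell(bz)$ are bounded. Both assertions follow, since here $b^3x^2\asymp\min(b^3x^2,b)$.
\end{proof}

\subsection{Probability of an Arbitrary Satisfiable Function}

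Let $f$ have blocks of sizes $b_1,\dots,b_q$. By Lemma~\ref{lem:area}, $\Phi(z)=\E e^{zA}$, where $A$ is a sum of independent copies of $A_{b_1},\dots,A_{b_q}$. Set
\[
\Lambda=\log\Phi,\qquad \mu_p(x)=\Bigl(x\frac d{dx}\Bigr)^p\Lambda(x),\qquad
a=\sum_ja_{b_j},\qquad \gamma=\frac{\sum_jb_j^3}{\bigl(\sum_jb_j^{3/2}\bigr)^2}.
\]
The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=a>0$. So $\mu_1$ increases from $0$ to $\infty$. For $k\ge1$, define $\rho>0$ and $\sigma>0$ by
\[
\mu_1(\rho)=k,\qquad\sigma^2=\mu_2(\rho).
\]
The first equation is the same as $\sum_j\rho\,G_{b_j}'(\rho)/G_{b_j}(\rho)=m$.

\begin{theorem}\label{th:main}
The following estimates hold uniformly over all $n$, all 2-Xor functions $f\ne\false$ on $n$ variables, and all $m$ such that $k=m-n+q\ge1$.
\begin{enumerate}
\item With $\Delta=\min(1/k,\;n/k^2,\;\gamma)$,
\[
\proba(f)=\frac{m!}{n^{2m}}\;\frac{\prod_jG_{b_j}(\rho)}{\rho^m\,\sigma}\;\frac{k^{k+1/2}e^{-k}}{k!}\;\bigl(1+O(\Delta)\bigr).
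\]
\item For every fixed $N\ge1$,
\[
\proba(f)=\frac{m!}{n^{2m}}\;\frac{\prod_jG_{b_j}(\rho)}{\rho^m\,\sigma\sqrt{2\pi}}\;
\Bigl(1+\sum_{\nu=1}^{N-1}T_\nu+O_N(k^{-N})\Bigr),
\]
where $T_\nu=O_\nu(k^{-\nu})$ is given by
\[
T_\nu=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-y^2/2}\,[x^{2\nu}]\exp\Bigl(\sum_{p\ge3}\frac{\mu_p(\rho)}{p!}\Bigl(\frac{iy}\sigma\Bigr)^px^{p-2}\Bigr)\,dy .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exact},
\[
\proba(f)=\frac{m!}{n^{2m}}\,\frac{\prod_jG_{b_j}(\rho)}{\rho^m}\;\Pi,\qquad \Pi=\frac{\rho^k[z^k]\Phi(z)}{\Phi(\rho)} .
\]
Let $w(x)=\sum_j\min(b_j^3x^2,b_j)$. Convexity, \eqref{eq:crude} and \eqref{eq:elem} give
\[
\mu_1(x)\ge\Lambda(x)\ge\sum_jb_j\ell(b_jx)\ge c\,w(x).
\]
Adding the bounds of Lemma~\ref{lem:disc}, we find that for all $x>0$ the function $\Lambda$ is analytic on $|z-x|\le\delta x$, and that on this disc
\begin{equation}\label{eq:sumdisc}
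x^2|\Lambda''(z)|\le Cw(x)\le C\mu_1(x).
\end{equation}
Write $w=w(\rho)$ and $V=\sigma^2-k=\rho^2\Lambda''(\rho)$. Then $0\le V\le Cw\le Ck$, so $\sigma^2\asymp k$. We also have $w\le n$. Finally, $k\ge\rho a$ implies $w\le\rho^2\sum b_j^3\le Ck^2\gamma$. Altogether $w/k^2=O(\Delta)$.

\paragraph{First part.}
Let $F(y)=y^ke^{-y}/k!$ for $y\ge0$. It is enough to prove that
\begin{equation}\label{eq:llt}
\Pi=F(k)\,\frac{\sqrt k}\sigma+O(wk^{-5/2}),
\end{equation}
because the main term is of order $k^{-1/2}$. Tilt the law of $A$ by $e^{\rho A}/\Phi(\rho)$, and let $Y=\rho A-k$ under the tilted law. Then $\E Y=0$, $\E Y^2=V$ and $\Pi=\E F(k+Y)$. For $k\le2$, the function $F''$ is bounded, and \eqref{eq:llt} follows from Taylor's formula.

Let $k\ge3$. Fourier inversion for the Gamma density $F$ gives
\[
\Pi-F(k)=\frac1{2\pi}\int_{\mathbb R}R(t)\bigl(\xi(t)-1\bigr)\,dt,\qquad
R(t)=\frac{e^{ikt}}{(1+it)^{k+1}},\quad \xi(t)=\E e^{itY}.
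\]
We have $|\xi(t)-1|\le Vt^2/2$ and $|R(t)|=(1+t^2)^{-(k+1)/2}$. So the range $|t|>\delta/2$ contributes $O(we^{-ck})$.

For $|t|\le\delta/2$, \eqref{eq:sumdisc} and Cauchy's estimates give
\[
\log\xi(t)=\Lambda(\rho+i\rho t)-\Lambda(\rho)-ikt=-Vt^2/2+d_3t^3+O(wt^4),\qquad d_3=O(w).
\]
We apply the inequality $|e^x-e^y(1+x-y)|\le|x-y|^2\max(|e^x|,|e^y|)$ to $\xi$ and to $R$. Since $|\xi|\le1$ and $w=O(k)$, we get
\begin{align*}
\xi(t)-1&=\bigl(e^{-Vt^2/2}-1\bigr)+d_3t^3e^{-Vt^2/2}+O\bigl(wt^4(1+kt^2)\bigr),\\
R(t)&=e^{-kt^2/2}\bigl(1-it+ikt^3/3\bigr)+O\bigl(t^2(1+kt^2)^2e^{-kt^2/4}\bigr).
\end{align*}
The product is therefore the sum of $e^{-kt^2/2}(e^{-Vt^2/2}-1)$, an odd function of $t$, and an error $O(wt^4(1+kt^2)^2e^{-kt^2/4})$. We integrate and complete the Gaussian tails, at a cost of $O(we^{-ck})$. This yields
\[
\Pi-F(k)=\frac1{\sqrt{2\pi k}}\Bigl(\frac{\sqrt k}\sigma-1\Bigr)+O(wk^{-5/2}).
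\]
Since $F(k)=(2\pi k)^{-1/2}(1+O(1/k))$ and $\sqrt k/\sigma-1=O(w/k)$, we obtain \eqref{eq:llt}.

\paragraph{Second part.}
By \eqref{eq:sumdisc}, $\Lambda(\rho e^{i\theta})-\Lambda(\rho)$ is analytic and $O(k)$ for complex $|\theta|\le\delta/2$. Hence $|\mu_p(\rho)|\le C^pp!\,k$, which gives $T_\nu=O_\nu(k^{-\nu})$. As $\Pi\le1$, we may assume that $k$ is large. Cauchy's formula reads
\[
\Pi=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Phi(\rho e^{i\theta})}{\Phi(\rho)}\,e^{-ik\theta}\,d\theta .
\]
Because $\Phi(z)=\E e^{zA}$ with $A\ge0$, the function $\Phi$ increases on $\mathbb R$, and $|\Phi(\rho e^{i\theta})|\le\Phi(\rho\cos\theta)$. By \eqref{eq:sumdisc}, $\Lambda(\rho(1-\varepsilon))\le\Lambda(\rho)-k\varepsilon/2$ for $0\le\varepsilon\le c$. So the integrand has modulus at most $e^{-ck\theta^2}$, and we may discard the range $|\theta|>k^{-2/5}$.

In the remaining range put $\theta=y/\sigma$, so that $|y|=O(k^{1/10})$. The integrand is $e^{-y^2/2}Q_y(1)$, where $Q_y(x)$ is the exponential in the definition of $T_\nu$. The bounds on $\mu_p(\rho)$ show that $Q_y$ is analytic and bounded on $|x|\le c\sqrt k/(1+|y|)^3$, and this radius exceeds $2$. Thus
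\[
Q_y(1)=\sum_{p<2N}[x^p]Q_y(x)+O_N\bigl(k^{-N}(1+|y|)^{6N}\bigr).
\]
The coefficient $[x^p]Q_y$ is a polynomial in $y$ with the same parity as $p$. We integrate against $e^{-y^2/2}$ and complete the tails to get the expansion.
\end{proof}

\begin{remark}
The order $1/k$ of the error cannot be improved in general. Take one block, with $k\to\infty$ and $k=o(n)$. Lemma~\ref{lem:disc} gives $n\rho\to0$ and $\mu_p(\rho)\sim2^{p-1}k$, so
\[
T_1=\frac{\mu_4(\rho)}{8\sigma^4}-\frac{5\mu_3(\rho)^2}{24\sigma^6}\sim-\frac1{6k}.
\]
The relative error is then equivalent to $-1/(6k)$ in \eqref{eq:intro}, and to $-1/(12k)$ in the first part of the theorem.
\end{remark}

\subsection{Fixed Surplus}

The error $\Delta$ fails to vanish only if $k$ stays bounded and some block carries a positive share of $\sum b_j^{3/2}$. To cover this case we use Wright's theorem~\cite{Wr}, in the multigraph form of \cite[Theorem~1]{PGGK}: for fixed $p\ge-1$ and $b\to\infty$,
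\[
C_{b+p,b}\sim K_p\,b^{\,b+(3p-1)/2},
\]
with explicit constants $K_{-1}=1$, $K_0=\sqrt{\pi/8}$, $K_1=5/24$, and so on. Put
\[
\Psi(t)=\sum_{p\ge0}K_{p-1}t^p .
\]
Spencer~\cite{Sp} identified $\Psi$ as the moment generating function of the area of a Brownian excursion. Wright's theorem says that
\begin{equation}\label{eq:airy}
\phi_b(tb^{-3/2})\to\Psi(t)\qquad(b\to\infty)
\end{equation}
coefficient by coefficient. By \eqref{eq:hoeff}, the convergence is uniform on compact subsets of $\mathbb C$.

\begin{theorem}\label{th:fixed}
Fix $k\ge0$. As $n\to\infty$, uniformly over all 2-Xor functions $f\ne\false$, with $m=n-q+k$,
\[
\proba(f)\sim\frac{m!}{n^{2m}}\prod_{j=1}^qb_j^{b_j-2}\;[z^k]\prod_{j=1}^q\Psi\Bigl(\frac{a_{b_j}z}{K_0}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\varepsilon_p(b)=[z^p]\bigl(\log\phi_b(z/a_b)-\log\Psi(z/K_0)\bigr)$. Then $\varepsilon_1(b)=0$, and $\varepsilon_p(b)\to0$ as $b\to\infty$ by \eqref{eq:airy}. Let $\theta_j=a_{b_j}/a$. These numbers sum to $1$, and $\theta_j=O(b_j^{3/2}/n)$ because $a\ge n/2$.

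Compare the series $\Phi(z/a)$ and $\prod_j\Psi(\theta_jz/K_0)$. For $p\ge2$, the coefficients of $z^p$ in their logarithms differ by
\[
\Bigl|\sum_j\varepsilon_p(b_j)\theta_j^p\Bigr|\le\max_j|\varepsilon_p(b_j)|\,\theta_j .
\]
This tends to $0$ uniformly in $f$: the first factor is small for large blocks, and the second for bounded ones. For each $p$, these coefficients are also bounded, since $\sum_j\theta_j^p\le1$. Hence the coefficients of $z^k$ in the two series differ by $o(1)$. Finally, $[z^k]\Phi(z/a)=\E(A/a)^k/k!\ge1/k!$ by Jensen's inequality, so the error is also $o(1)$ in relative terms.
\end{proof}

\section{Explicit Probabilities}\label{sec:explicit}

\subsection{An elementary saddle point}

We first collect approximations for the factors in Theorem~\ref{th:main}.

\begin{proposition}\label{prop:factors}
For all $b\ge1$ and $x>0$,
\begin{align}
G_b(x)&=\bigl(1-\tau(bx)\bigr)\Bigl(2\sinh\frac{bx}2\Bigr)^b\Bigl(1+O\Bigl(\frac1{b\ell(bx)}\Bigr)\Bigr),\label{eq:large}\\
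G_b(x)&=b^{b-2}x^{b-1}\exp\bigl(a_bx+O(b^3x^2)\bigr).\label{eq:small}
\end{align}
Let $\Omega(t)=2t^{-2}e^{-t^2/24}\Psi(t)$. Then $\Omega(t)=1+O(t^{-2})$ and, as $b\to\infty$, uniformly in $x>0$,
\begin{equation}\label{eq:cross}
G_b(x)\sim\bigl(1-\tau(bx)\bigr)\Bigl(2\sinh\frac{bx}2\Bigr)^b\,\Omega(b^{3/2}x).
\end{equation}
\end{proposition}

\begin{proof}
The first two formulas follow directly from Theorem~\ref{th:block} and \eqref{eq:hoeff}. Let $t=b^{3/2}x$ and $\lambda=bx$. If $t$ stays bounded as $b\to\infty$, then $b\lambda(1-\tau(\lambda))\sim t^2/2$ and $b\ell(\lambda)=t^2/24+o(1)$. So \eqref{eq:cross} follows from \eqref{eq:airy} in this case. The same limit in Theorem~\ref{th:block} gives $\Psi(t)=e^{t^2/24}(t^2/2+O(1))$, which is the estimate for $\Omega$. If $t\to\infty$, then $b\ell(\lambda)\to\infty$ and $\Omega(t)\to1$, so \eqref{eq:cross} follows from \eqref{eq:large}.
\end{proof}

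The saddle point can be simplified as well. Split the indices $1,\dots,q$ in any way into two sets $H$ and $I$, either of which may be empty. One should think of them as the large and the small blocks. Let $a_I=\sum_{j\in I}a_{b_j}$. For $k\ge1$, let $r$ be the unique positive solution of
\begin{equation}\label{eq:r}
\sum_{j\in H}b_j(\zeta_j\coth\zeta_j-1)+r\,a_I=k,\qquad\zeta_j=\frac{b_jr}2,
\end{equation}
and set
\[
s^2=k+\sum_{j\in H}b_j\Bigl(1-\frac{\zeta_j^2}{\sinh^2\zeta_j}\Bigr),\qquad
\omega=r^2\sum_{j\in I}b_j^3,\qquad d=1+|H|+\omega .
\]

\begin{proposition}\label{prop:saddle}
There is an absolute constant $c>0$ such that, if $d^2\le ck$, then
\[
\proba(f)=\frac{m!}{n^{2m}}\;\frac{\prod_jG_{b_j}(r)}{r^m\,s\sqrt{2\pi}}\;\Bigl(1+O\Bigl(\frac{d^2}k\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
For $\lambda=2\zeta$ we have $\lambda\ell'(\lambda)=\zeta\coth\zeta-1$ and $\lambda^2\ell''(\lambda)=1-\zeta^2/\sinh^2\zeta$. We apply the last assertion of Lemma~\ref{lem:disc} to the blocks of $H$. For those of $I$, we use $\Lambda_b'(0)=a_b$ and the bound $\Lambda_b''=O(b^3)$ on $(0,\infty)$. This gives
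\[
\mu_1(r)=k+O(d),\qquad\mu_2(r)=s^2+O(d).
\]
On $(0,\infty)$ we have $\mu_2\ge\mu_1$ by convexity, and $|\mu_3|\le C\mu_1$ by \eqref{eq:sumdisc}. So, as functions of $\log x$, the function $\log\mu_1$ has derivative at least $1$, and $\log\mu_2$ has bounded derivative. It follows that $\log(\rho/r)=O(d/k)$ and, since $s^2\ge k$, that $\sigma^2=s^2(1+O(d/k))$.

The derivative of $\Lambda(x)-k\log x$ with respect to $\log x$ is $\mu_1(x)-k$, which is $O(d)$ between $r$ and $\rho$. So this function changes by $O(d^2/k)$ between these two points. We conclude with \eqref{eq:intro}, which is the case $N=1$ of Theorem~\ref{th:main}.
\end{proof}

\begin{coroll}\label{cor:closed}
Let $\eta=\frac1k+\omega+\sum_{j\in H}\frac1{b_j\ell(b_jr)}$. If $\eta$ is below a suitable absolute constant, then
\[
\proba(f)=\frac{m!}{n^{2m}}\,\frac{e^{ra_I}}{r^m s\sqrt{2\pi}}
\prod_{j\in H}\Bigl(1-\frac{2\zeta_j}{e^{2\zeta_j}-1}\Bigr)(2\sinh\zeta_j)^{b_j}
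\prod_{j\in I}b_j^{b_j-2}r^{b_j-1}\;\bigl(1+O(\eta)\bigr).
\]
\end{coroll}

\begin{proof}
By \eqref{eq:r} and the convexity of $\ell$, we have $k\ge\sum_{j\in H}b_j\ell(b_jr)$. The Cauchy--Schwarz inequality then gives $|H|^2\le\eta k$, so $d^2/k=O(\eta)$. Insert \eqref{eq:large} and \eqref{eq:small} into Proposition~\ref{prop:saddle}.
\end{proof}

\subsection{Asymptotics for a bounded number of blocks}

\begin{coroll}\label{cor:few}
Let $q$ be fixed and $k\to\infty$, and take $I=\emptyset$ in \eqref{eq:r}. If all block sizes tend to infinity, at arbitrary rates, then
\[
\proba(f)\sim\frac{m!}{n^{2m}}\,\frac1{r^m s\sqrt{2\pi}}
\prod_{j=1}^q\Bigl(1-\frac{2\zeta_j}{e^{2\zeta_j}-1}\Bigr)(2\sinh\zeta_j)^{b_j}\,\Omega\bigl(b_j^{3/2}r\bigr).
\]
Blocks of bounded size may be allowed too, if their factors are replaced by $G_{b_j}(r)$.
\end{coroll}

\begin{proof}
Here $d=q+1$ is bounded. Combine Proposition~\ref{prop:saddle} with \eqref{eq:cross}.
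\end{proof}

This settles the two-block case left open in~\cite{PGGK}. For example, let $b_1\to\infty$, $b_1=o(n)$ and $m/n\to\alpha>1$. Then $r\sim2\zeta/n$, where $\zeta\coth\zeta=\alpha$, and the behaviour changes when $b_1$ is of order $n^{2/3}$. If $b_1/n^{2/3}\to\infty$, both factors $\Omega$ tend to $1$. If $b_1\sim\beta n^{2/3}$ with $\beta>0$, the small block contributes the correction $\Omega(2\zeta\beta^{3/2})$.

\begin{remark}
For two proportional blocks and $m=\alpha n$ with $\alpha>1$, Corollary~\ref{cor:few} gives no power of $n$ in front of the exponential term. Proposition~10 in the arXiv version of~\cite{PGGK} has a factor $1/n$. The difference comes from the passage from a sum to an integral in that proof, where the mesh of the sum, of order $1/n$, is not accounted for.
\end{remark}

\subsection{One giant block and irregular small blocks}

\begin{coroll}
Fix $\varepsilon>0$ and let $n\to\infty$. Assume that $b_1\ge\varepsilon n$, that $\varepsilon n\le k\le n/\varepsilon$, and that $\sum_{j\ge2}b_j^3=o(n^2)$. Then the formula of Corollary~\ref{cor:closed} holds with $H=\{1\}$, with relative error
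\[
O_\varepsilon\Bigl(\frac1n+\frac1{n^2}\sum_{j\ge2}b_j^3\Bigr).
\]
\end{coroll}

\begin{proof}
Equation~\eqref{eq:r} gives $r=O_\varepsilon(1/n)$. By the Cauchy--Schwarz inequality, $a_I=o(n^{3/2})$, so $ra_I=o(n)$. Hence $\zeta_1$ is bounded away from $0$ and $\infty$, and $\eta$ satisfies the stated bound.
\end{proof}

The condition on the small blocks holds whenever the largest of them has size $o(\sqrt n)$, whatever their number and their sizes otherwise.

\subsection{Functions without a dominant block}

\begin{coroll}
For every $k\ge1$, the relative error in the first part of Theorem~\ref{th:main} is $O(\max_jb_j^{3/2}/n)$. If all blocks have the same size $g$, which may depend on $n$, it is $O(g/n)$. Moreover, for every $f\neq\false$ and $k\ge1$,
\[
\proba(f)=\frac{m!}{n^{2m}}\prod_jb_j^{b_j-2}\;\frac{a^k}{k!}\;e^{O(k^2\gamma)} .
\]
\end{coroll}

\begin{proof}
Since $\sum b_j^{3/2}\ge n$, we have $\gamma\le\max_jb_j^{3/2}/n$. For equal blocks, $\gamma=g/n$. For the last formula, recall that $[z^k]\Phi=\E A^k/k!$. Jensen's inequality, the bound $y^k\le(a/e)^ke^{ky/a}$ for $y\ge0$, and \eqref{eq:hoeff} give
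\[
a^k\le\E A^k\le(a/e)^k\,\Phi(k/a)\le a^k\exp\Bigl(\frac{k^2}{8a^2}\sum_jb_j^3\Bigr).\qedhere
\]
\end{proof}

Thus, for any mixture of blocks of bounded sizes, Theorem~\ref{th:main} gives the probability with relative error of order $1/n$ at most, for all $m>n-q$ at once.

\section{Discussion}\label{sec:discussion}

Theorems~\ref{th:main} and~\ref{th:fixed} together determine the asymptotic probability of every satisfiable 2-Xor function, with no assumption on its blocks or on the number of clauses. After multiplication by $2^m$, they also give the probability that the components of the random multigraph with $n$ vertices and $m$ edges form a prescribed partition.

The general formula keeps the exact values $G_b(\rho)$, which can be computed from \eqref{eq:rec}. We have replaced them by closed expressions only under the conditions of Section~\ref{sec:explicit}. When many blocks have $b^{3/2}\rho$ of constant order, a closed form would require further terms in \eqref{eq:cross}.

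Two questions are not addressed here. One is to sum our estimates over all functions with $q$ blocks, which would give uniform asymptotics for the probability of having exactly $2^q$ satisfying assignments. The other is the model in which clauses are drawn without replacement.

\end{document}
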